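# Edgewise Packet Loss Is Cheaper Than Synchronous Loss: Optimal Rates for Self-Healing Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donato Ridgley, Freeman, and Lynch proved that their self-healing algorithm SH-SVL converges under packet loss whenever certain linear matrix inequalities are feasible. We replace this conditional guarantee with explicit rates and matching lower bounds. Let $\kappa$ be the condition ratio, $\sigma$ the graph connectivity parameter, $q$ the delivery probability, and $a\in[1-\sigma,2]$ a bound on the edge weights. Under independent edgewise loss, we give a self-healing method that broadcasts one vector per step and needs
$$O\Big(\kappa+\frac{\sqrt\kappa}{1-\sigma}\Big(1+\frac aq\Big)\Big)$$
steps per digit of accuracy. For $\kappa\ge2$, no span method does better by more than a constant factor. Edgewise loss therefore multiplies the network term by $1+a/q$, whereas synchronous loss multiplies it by $1/q$. For large $\kappa$ the method attains exactly the centralized rate $(\kappa-1)/(\kappa+1)$. We also give parameters for which SH-SVL itself converges on every admissible graph, for every $q>0$.

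## I. Introduction

Consider $n$ agents that seek the minimizer $x_{\rm opt}$ of $\sum_i f_i$. Agent $i$ can evaluate only $\nabla f_i$, and it hears from other agents over directed links that drop packets. An algorithm for this problem is *self-healing* if it reaches $x_{\rm opt}$ from every internal state, so that a fault or a change of data never forces a restart.

Donato Ridgley, Freeman, and Lynch [1] analyze SH-SVL, a self-healing counterpart of the SVL algorithm [2] that sends one vector per step. Their main results, Theorems 3 and 5, give mean-square linear convergence provided that certain linear matrix inequalities (LMIs) are feasible. Feasibility is checked numerically. For independent edgewise loss, the LMI depends on the graph and sums over all subsets of the edges, and it is solved there for cycles of at most five nodes. From these examples the authors suggest that synchronous loss is a good upper bound for edgewise loss.

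Other methods also tolerate loss. Relaxed ADMM and ADMM-based tracking do so on undirected graphs [3], [4]. Running-sum methods work on digraphs but need a particular initialization [5], [6]. Without loss, the centralized rate $\rho_c=(\kappa-1)/(\kappa+1)$ is attained by SVL on well-connected graphs [2], and in general by communicating several times per gradient [7]. ProxSkip [8] showed that on undirected graphs the agents can jointly skip most communication rounds when $\kappa$ is large. We know of no published result that gives the optimal rate for the lossy setting of [1].

In this paper we determine that rate up to constants, and exactly for large $\kappa$. Under edgewise loss the answer depends on how many packets each *agent* receives, and not only on how often each *link* works. For example, take a regular graph of degree $\Delta\le 1/(2(1-\sigma))$ with weights $1/(2\Delta)$. If each agent receives on average one packet per step, then the lossless worst-case bound holds up to a constant.

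## II. Preliminaries and Main Results

### A. Notation and terminology

Decision variables lie in $\mathbb R^d$ or $\ell^2$. We stack local variables, and matrices act on the agent or edge index. Let $\Pi=\frac1n\mathbb 1\mathbb 1^\top$ and $z_\perp=(I-\Pi)z$. We often drop the time index $k$ and write $z^+$ for $z^{k+1}$.

An edge $(i,j)$ of weight $a_{ij}>0$ carries packets from $j$ to $i$. Define
$$(Dz)_{ij}=\sqrt{a_{ij}}\,(z_i-z_j),\qquad (SR)_i=\sum_j\sqrt{a_{ij}}\,R_{ij}.$$
The graph Laplacian is $\mathcal L=SD$.

Let $b^k_{ij}\in\{0,1\}$ indicate delivery on $(i,j)$ at step $k$. Let $B^k$ be the diagonal matrix of these indicators, and $\mathcal F_k$ the history before they are drawn.

A method has *rate* $\rho$ if $\mathbb E\|x^k-\mathbb 1x_{\rm opt}\|^2=O(\rho^{2k})$. Its *time constant* is then $1/(1-\rho)$.

### B. Assumptions

The first four assumptions are those of [1].

- **(A1)** There are $0<\mu\le L$ and a point $x_{\rm opt}$ with $\sum_i\nabla f_i(x_{\rm opt})=0$ such that $\langle \tilde u-\mu\tilde x,\,L\tilde x-\tilde u\rangle\ge0$ for all $i$ and $x$. Here $\tilde x=x-x_{\rm opt}$ and $\tilde u=\nabla f_i(x)-\nabla f_i(x_{\rm opt})$.
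- **(A2)** The graph is strongly connected.
- **(A3)** $\mathbb 1^\top\mathcal L=0$.
- **(A4)** $\|I-\Pi-\mathcal L\|\le\sigma<1$.
- **(A5)** Given $\mathcal F_k$, each $b^k_{ij}$ has mean $q\in(0,1]$. For each receiver $i$, the conditional covariance matrix of $(\sqrt{a_{ij}}\,b^k_{ij})_j$ has norm at most $aq$, where $a\in(0,2]$.

We write
$$\kappa=L/\mu,\qquad \varepsilon=1-\sigma,\qquad \hat q=\min\{1,\,2q/a\}.$$

**Lemma 1.** *We have $\|\mathcal L\|\le2$ and $\|S\|^2=\max_i\mathcal L_{ii}\le2$. For all $z$,*
$$\langle z,\mathcal Lz\rangle=\tfrac12\|Dz\|^2\ge\varepsilon\|z_\perp\|^2,\qquad \|\mathcal Lz\|^2\le2\langle z,\mathcal Lz\rangle .$$
*In particular, $\|I-c\mathcal L\|\le1$ for $0\le c\le1$.*

*Proof.* Balance gives $\mathcal L+\mathcal L^\top=D^\top D$. By (A4), $\|z_\perp-\mathcal Lz\|\le\sigma\|z_\perp\|$, so $\|\mathcal L\|\le2$. Pairing $z_\perp-\mathcal Lz$ with $z_\perp$ gives the first displayed inequality, and squaring its norm gives the second. Finally, $SS^\top$ is the diagonal part of $\mathcal L$. ∎

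*Remark 1.* Assumption (A5) covers both models of [1]. For *edgewise loss* the indicators are independent, and any $a\ge\max a_{ij}$ works. For *synchronous loss* the indicators of a step are all equal, and $a=2$ works. In fact $a=2$ works for every correlation between edges, because the covariance matrix has trace at most $q\mathcal L_{ii}$.

*Remark 2.* Assumption (A1) does not require convexity, so accelerated methods for convex functions do not apply.

### C. Results

We prove the following.

**Explicit convergence (Theorem 1).** For $a\ge\varepsilon$, Algorithm 1 converges from every initial state with rate
$$\rho=\max\Big\{\frac{\kappa-1}{\kappa+1},\ 1-\frac{\hat q\,\varepsilon}{320\max\{\sqrt\kappa,26\}}\Big\}.\tag{1}$$

**Unknown loss statistics (Theorem 2).** With explicit parameters, SH-SVL has time constant $O(\kappa/(q\varepsilon))$. This needs only a lower bound $q$ on the delivery probabilities.

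**Optimality (Theorem 3).** For $\kappa\ge2$, the time constant given by (1) is optimal up to an absolute factor. The rate itself is optimal when $\hat q\varepsilon\sqrt\kappa\ge640$.

**Comparison (Proposition 1).** On poorly connected graphs with large $\kappa$, even the lossless LMIs of [1] cannot certify a time constant below $\kappa/(30\varepsilon)$, whatever the parameters.

## III. Synthesis of the Algorithm

### A. Packet-loss protocol

SH-SVL replaces a lost message with an extrapolation of an old one. The information on a link then has age about $1/q$, however many neighbors the receiver has.

We instead store the last observed *difference* across each edge, and weight a new observation's deviation from it by $1/q$. This is the SAGA estimator [9] applied to edges. It returns the current Laplacian output plus zero-mean noise that vanishes at the fixed point. Independent noises average out at the receiver, as independent compression errors do in DIANA [10]. This averaging produces the factor $a$.

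### B. Integrator location

As in [1], the integrator $t$ that enforces consensus comes before the Laplacian, which makes the method self-healing. We place a second state $y$ between the two. Its feedback loop makes the Laplacian output track $\zeta t_\perp$. At low frequencies the directed Laplacian then acts like the symmetric projection $I-\Pi$, and this permits the long gradient steps of ProxSkip [8].

> **Algorithm 1.** Choose $x_i^0,y_i^0,t_i^0,r_{ij}^0$ arbitrarily. At each step, agent $i$ does the following.
>
> **Local gradient computation**
> - $p_i=x_i-\alpha\nabla f_i(x_i)$
>
> **Local communication**
> - Broadcast $s_i=p_i+y_i$.
> - For each in-neighbor $j$, set $g_{ij}=s_i-s_j-r_{ij}$ if $s_j$ arrives, and $g_{ij}=0$ otherwise.
> - $v_i=\eta\sum_ja_{ij}(r_{ij}+g_{ij}/q)$
>
> **Local state update**
> - $x_i^+=p_i-v_i$
> - $y_i^+=(1-\theta)y_i+\zeta(x_i^++t_i)-v_i$
> - $t_i^+=t_i+\zeta x_i^+$
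> - $r_{ij}^+=r_{ij}+g_{ij}$

Like SH-SVL, the method uses one gradient, one broadcast vector, one memory per in-neighbor, and no acknowledgments. We choose
$$\eta=\frac{\hat q}{32},\qquad\zeta=\frac{\eta\varepsilon}{8},\qquad\theta=1-\rho,\qquad\alpha=\frac\theta\mu,\tag{2}$$
with $\rho$ from (1). If $a\ge\varepsilon$, these values satisfy
$$\frac{a\eta}{q}\le\frac1{16},\quad \zeta\le\min\Big\{\frac1{256},\frac q{128}\Big\},\quad\theta\le\frac\zeta{32},\quad\theta\sqrt\kappa\le\frac{4\zeta}5,\quad\alpha\le\frac2{L+\mu}.\tag{3}$$

## IV. Stability and Convergence Rates

### A. Projection onto the disagreement subspace

Put $M=\eta\mathcal L$ and $R_{ij}=\sqrt{a_{ij}}\,r_{ij}$. The protocol reads
$$v=Ms+\omega,\qquad\omega=\eta S(B/q-I)(Ds-R),\qquad R^+=R+B(Ds-R).\tag{4}$$
Only $s_\perp$ enters (4), so we may replace $s,y,t$ by their disagreement components without changing $x$.

By Lemma 1, $M$ is invertible on the disagreement subspace. On that subspace, $N=\zeta M^{-1}$ satisfies $\|N\|\le\zeta/(\eta\varepsilon)=1/8$.

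### B. An optimal fixed point

Let $u_i=\nabla f_i(x_i)$ and $u_i^\star=\nabla f_i(x_{\rm opt})$. Since $\Pi u^\star=0$, we can define
$$x^\star=\mathbb 1x_{\rm opt},\quad v^\star=-\alpha u^\star,\quad y^\star=M^{-1}v^\star-v^\star,\quad t^\star=\frac{\theta y^\star+v^\star}\zeta,\quad R^\star=DM^{-1}v^\star.$$
Substitution shows that this is a fixed point of the projected system for every $B$.

For the rest of this section, each signal denotes its deviation from the fixed point. Define
$$e=Nt-y,\qquad\psi=R-DNt,\qquad h=t+x_\perp-y,$$
$$\phi=p_\perp-e,\qquad\hat e=e+M\phi,\qquad\xi=p_\perp-M\phi-\zeta t=\hat e+(I-2M)\phi-\zeta t.$$
Then $s=\phi+Nt$, so $v=M\phi+\zeta t+\omega$ and $Ds-R=D\phi-\psi$. The updates become
$$\begin{aligned}
x^+&=\Pi p+\xi-\omega,\\
t^+&=t+\zeta\xi-\zeta\omega_\perp,\\
e^+&=\hat e+\theta y-\zeta(I-N)\xi+\big(I+\zeta(I-N)\big)\omega_\perp,\\
\psi^+&=(I-B)\psi+BD\phi-\zeta DNx_\perp^+,\\
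h^+&=(1-\zeta)t+p_\perp-\rho y.
\end{aligned}\tag{5}$$

### C. Convergence

Set
$$\zeta'=\zeta-\theta,\quad\nu=\max\Big\{0,\frac{2\rho}{\theta\kappa}-1\Big\},\quad\beta=\min\{\nu\zeta'^2,\,2.5\theta\},\quad A=\frac{5\eta}{16q},$$
and define
$$V=\|x\|^2+\|t\|^2+\|e\|^2+A\|\psi\|^2+(\beta/\zeta')\|h\|^2.$$

**Theorem 1.** *Assume (A1)–(A5) with $a\ge\varepsilon$, and run Algorithm 1 with the parameters (2) from any initial state. Then $\mathbb E[V^{k+1}\mid\mathcal F_k]\le\rho^2V^k$, with $\rho$ given by (1). In the original coordinates,*
$$\mathbb E\|x^k-\mathbb 1x_{\rm opt}\|^2\le\rho^{2k}V^0,$$
*and $\|x^k-\mathbb 1x_{\rm opt}\|=O(\rho^k)$ almost surely. If $\hat q\varepsilon\sqrt\kappa\ge640$, then $\rho=(\kappa-1)/(\kappa+1)$.*

*Proof.* All expectations in Steps 1–5 are conditional on $\mathcal F_k$.

*Step 1: the gradient.* Let $G=\alpha(u-\mu x)$, so that $p=\rho x-G$. By (A1), $\langle G,x\rangle\ge0$ and $\|G\|^2\le\alpha(L-\mu)\langle G,x\rangle$. By (3), $\alpha(L-\mu)\le\min\{2\rho,\theta\kappa\}$. Hence $2\rho\langle G,x\rangle\ge(1+\nu)\|G\|^2$, which gives
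$$\|p\|^2\le\rho^2\|x\|^2-\nu\|G\|^2.\tag{6}$$
Also by (3),
$$(1+\nu)\zeta'^2\ge\frac{2\rho}{\theta\kappa}\Big(\frac{31}{32}\Big)^2\frac{25}{16}\theta^2\kappa\ge2.5\theta.$$
Therefore
$$\zeta^2+\beta\ge2.5\theta.\tag{7}$$

*Step 2: the state $h$.* From (5), $\rho h=h^++\zeta't+G_\perp$. Thus $\|h^+\|^2-\rho^2\|h\|^2\le-2\langle h^+,\zeta't+G_\perp\rangle$. Young's inequality and $\beta\le\nu\zeta'^2$ give
$$\frac\beta{\zeta'}\big(\|h^+\|^2-\rho^2\|h\|^2\big)\le\beta\big(\|h^+-t\|^2-\|t\|^2\big)+\nu\|G\|^2.\tag{8}$$

*Step 3: the states $x,t,e$.* Let $\mathcal D=\langle\phi,M\phi\rangle$. Lemma 1 gives
$$\eta\|D\phi\|^2=2\mathcal D,\qquad2\|M\phi\|^2\le\mathcal D/8,\qquad\mathcal D\ge8\zeta\|\phi\|^2.$$
By (A5), $\mathbb E\omega=0$. Applying the covariance bound at each receiver gives
$$\Xi:=\mathbb E\|\omega\|^2\le\frac{a\eta^2}q\|D\phi-\psi\|^2\le\frac{\mathcal D}4+\frac\eta8\|\psi\|^2.\tag{9}$$
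The mean of $e^+$ is $(1-\zeta)\hat e+\zeta w$, where
$$w=-(I-2M)\phi+\zeta t+N\xi+(\theta/\zeta)y.$$
By convexity, the squared norm of this mean is at most $(1-\zeta)\|\hat e\|^2+\zeta\|w\|^2$. We also have the identities
$$\|\xi\|^2+\|t+\zeta\xi\|^2=\|p_\perp-M\phi\|^2+(1-\zeta^2)\|t\|^2+\zeta^2\|\xi\|^2,$$
$$\|p_\perp-M\phi\|^2+\|\hat e\|^2=\|p_\perp\|^2+\|e\|^2-2\mathcal D+2\|M\phi\|^2.$$
The noise contributes at most $\big(1+\zeta^2+(1+9\zeta/8)^2\big)\Xi\le2.009\,\Xi$. Combining these facts,
$$\begin{aligned}\mathbb E\big[\|x^+\|^2+\|t^+\|^2+\|e^+\|^2\big]\le{}&\|p\|^2+\|e\|^2+(1-\zeta^2)\|t\|^2-\tfrac{15}8\mathcal D\\&-\zeta\|\hat e\|^2+\zeta\|w\|^2+\zeta^2\|\xi\|^2+2.009\,\Xi.\end{aligned}\tag{10}$$

*Step 4: the edge memories.* Computing edge by edge,
$$\mathbb E\|(I-B)\psi+BD\phi\|^2=(1-q)\|\psi\|^2+q\|D\phi\|^2.$$
For a disagreement vector $z$, we have $\|DNz\|^2=(2\zeta/\eta)\langle Nz,z\rangle\le\zeta\|z\|^2/(4\eta)$. Apply the bound $\|z_1+z_2\|^2\le(1+q/8)\|z_1\|^2+(9/q)\|z_2\|^2$ to the update of $\psi$. This gives
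$$A\,\mathbb E\|\psi^+\|^2\le A\big(1-\tfrac78q\big)\|\psi\|^2+\tfrac{45}{64}\mathcal D+\tfrac{45}{64}(\zeta/q)^2\zeta\,\big(\|\xi\|^2+\Xi\big).\tag{11}$$
By (3), the last coefficient is at most $5\cdot10^{-5}\zeta$.

Now add (10) and (11). The coefficient of $\Xi$ is at most $2.01$, and that of $\|\xi\|^2$ is at most $0.004\zeta$. After substituting (9), the coefficient of $\|\psi\|^2$ is at most
$$A(1-0.875q+0.804q)\le\rho^2A,$$
because $2\theta\le q/2048$. The terms in $\mathcal D$ total at most $-0.66\,\mathcal D\le-5\zeta\|\phi\|^2$.

*Step 5: summation.* Using (6), (8), and $1-\rho^2\le2\theta$, we obtain
$$\mathbb EV^+-\rho^2V\le-\zeta\|\hat e\|^2-5\zeta\|\phi\|^2-\zeta^2\|t\|^2+T_1+T_2+T_3+T_4,\tag{12}$$
where
$$T_1=\zeta\|w\|^2,\quad T_2=0.004\zeta\|\xi\|^2,\quad T_3=2\theta(\|e\|^2+\|t\|^2),\quad T_4=\beta(\|h^+-t\|^2-\|t\|^2).$$
To bound these terms, note that $y=Nt-e$ and
$$h^+-t=(1+\rho)\hat e+\big(I-(1+\rho)M\big)\phi-(\rho N+\zeta I)t.$$
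Lemma 1 and (3) then give
$$\begin{aligned}
\|e\|&\le\|\hat e\|+\tfrac1{16}\|\phi\|,\\
\|\xi\|&\le\|\hat e\|+\|\phi\|+\zeta\|t\|,\\
\|w\|&\le\tfrac5{32}\|\hat e\|+1.13\|\phi\|+\tfrac98\zeta\|t\|+\tfrac\theta{8\zeta}\|t\|,\\
\|h^+-t\|&\le2\|\hat e\|+\|\phi\|+0.13\|t\|.
\end{aligned}$$
Square each line using $(\sum z_i)^2\le\sum z_i^2/\pi_i$, where the weights $\pi_i$ sum to one. Take equal weights in the first two lines, $(\frac14,\frac12,\frac18,\frac18)$ in the third, and $(0.6,0.3,0.1)$ in the fourth. The resulting coefficients are at most the following.

| Term | $\zeta\Vert\hat e\Vert^2$ | $\zeta\Vert\phi\Vert^2$ | $\Vert t\Vert^2$ |
|---|---|---|---|
| $T_1$ | 0.1 | 2.6 | $0.04\zeta^2+0.004\theta$ |
| $T_2$ | 0.012 | 0.012 | $0.001\zeta^2$ |
| $T_3$ | 0.125 | 0.001 | $2\theta$ |
| $T_4$ | 0.53 | 0.27 | $-0.83\beta$ |

The $\hat e$ column sums to less than $1$, and the $\phi$ column to less than $5$. The total coefficient of $\|t\|^2$ in (12) is at most $2.004\theta-0.83(\zeta^2+\beta)$, which is negative by (7). Hence $\mathbb EV^+\le\rho^2V$.

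It follows that $\rho^{-2k}V^k$ is a nonnegative supermartingale. This gives the mean-square bound, and such a process is almost surely bounded. The last claim follows from (1). ∎

*Remark 3.* The theorem applies afresh after any fault or change of problem that preserves the assumptions. The consensus components of $t$ and $y$ grow at most linearly, as does the internal state of SH-SVL.

## V. Robustness to Unknown Packet Loss

Algorithm 1 uses the exact value of $q$. We now show that SH-SVL needs only a lower bound on it.

With its parameter $\delta$ set to zero, SH-SVL [1, Algorithm 2] reads
$$v_i=\sum_ja_{ij}(y_i-r_{ij}),\quad x=w-v,\quad w^+=w-\alpha u-\zeta v,\quad y^+=y+\eta x.$$
Here $r_{ij}^+=y_j^+$ if the packet arrives, and $r_{ij}^+=r_{ij}+\eta x_i$ otherwise. The symbols in this section are independent of those in Section IV.

**Theorem 2.** *Assume (A1)–(A4), and suppose that $\mathbb P(b^k_{ij}=1\mid\mathcal F_k)\ge q>0$ for all edges and steps. Choose*
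$$\delta=0,\qquad\eta=\frac q{12},\qquad\alpha=\frac{q\varepsilon}{192L},\qquad\zeta=\alpha\mu.$$
*Then, from any initial state, SH-SVL satisfies*
$$\mathbb E\|x^k-\mathbb 1x_{\rm opt}\|^2\le2\Big(1-\frac{q\varepsilon}{768\kappa}\Big)^kV^0,$$
*with $V$ defined in the proof. It also converges almost surely.*

*Proof.* Let $v^\star=-(\alpha/\zeta)u^\star$ and $w^\star=\mathbb 1x_{\rm opt}+v^\star$, and let $x,u,v,w$ denote deviations. Put
$$\psi_{ij}=\sqrt{a_{ij}}\,(r_{ij}-y_j),\quad e=S\psi,\quad X=x-e,\quad U=u/L,\quad W=v/\kappa,\quad Z=U+W,$$
and $\gamma=\alpha L=\eta\varepsilon/16$. Since $v=\mathcal Ly-v^\star-e$, we have $\Pi v=-\Pi e$ and
$$w^+=w-\gamma Z,\qquad X^+=X-\gamma Z-\eta\mathcal Lx,\qquad\psi^+=(I-B^+)(\psi+\eta Dx).$$
Let $Q=\|X\|^2+\|w\|^2/\kappa$, $V=Q+2\|\psi\|^2$, and $\mathcal D=\eta\langle x,\mathcal Lx\rangle$. Lemma 1 gives $\|\eta\mathcal Lx\|^2\le2\eta\mathcal D$, so
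$$Q^+-Q\le-2\gamma\langle X+w/\kappa,Z\rangle-2\mathcal D+2\langle e,\eta\mathcal Lx\rangle+3\gamma^2\|Z\|^2+4\eta\mathcal D.$$
Here $X+w/\kappa=(1+1/\kappa)x+W-e$. We use the following bounds, the first of which is (A1):
$$\begin{aligned}
(1+1/\kappa)\langle x,U\rangle&\ge\|U\|^2+\|x\|^2/\kappa,\\
\|U\|^2+\langle W,Z\rangle&\ge\tfrac12\|Z\|^2+\tfrac12\|W\|^2,\\
(1+1/\kappa)|\langle x,W\rangle|&\le2\|x_\perp\|\|W\|+2\|x\|\|e\|/\kappa\\
&\le\tfrac14\|W\|^2+4\|x_\perp\|^2+\tfrac1{2\kappa}\|x\|^2+2\|e\|^2,\\
|\langle e,Z\rangle|&\le\tfrac14\|Z\|^2+\|e\|^2,\\
2\langle e,\eta\mathcal Lx\rangle&\le\tfrac12\mathcal D+4\eta\|e\|^2.
\end{aligned}$$
Since $8\gamma\|x_\perp\|^2\le\mathcal D/2$, $3\gamma^2\le\gamma/2$, and $\eta\le1/12$, they yield
$$Q^+-Q\le-\zeta\|x\|^2-\tfrac\zeta{2\kappa}\|v\|^2-\tfrac23\mathcal D+(4\eta+6\gamma)\|e\|^2.$$
Next, $Q\le4\|x\|^2+2\|v\|^2/\kappa+2\|e\|^2$ and $\|e\|^2\le2\|\psi\|^2$. Therefore
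$$Q^+\le(1-\zeta/4)Q-\tfrac23\mathcal D+\tfrac34q\|\psi\|^2.$$
Conditionally on the past, Young's inequality gives
$$\mathbb E\|\psi^+\|^2\le(1-q)\|\psi+\eta Dx\|^2\le(1-q/2)\|\psi\|^2+\mathcal D/3.$$
Hence $\mathbb EV^+\le(1-\zeta/4)Q+2(1-q/8)\|\psi\|^2\le(1-\zeta/4)V$. Since $\|x\|^2\le2V$, both claims follow as in Theorem 1. ∎

## VI. Lower Bounds

### A. All span methods

In a *span method*, each agent starts with only the zero vector. At each step it evaluates its gradient at one point in the span of the vectors it holds. It then sends any number of vectors from the enlarged span to its out-neighbors. Its estimate must also lie in its span, and all coefficients may be chosen in any way. Algorithm 1 and SH-SVL, started from zero, are span methods.

We work in $\ell^2$, as is usual for dimension-free bounds. Part (i) below is known for linear time-invariant methods [2], [11], and a related function class is treated in [12]. Our proof of it uses a zero-chain in the sense of [13]. Part (ii) splits Nesterov's quadratic between distant agents, following [14]. Paths with return edges appear in lower bounds for unbalanced digraphs in [15].

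**Theorem 3.** *Fix $\kappa\ge2$, $\sigma\in[0,1)$, $q\in(0,1]$, and $a\in(0,2]$.*

*(i) For every $r\in(0,\rho_c)$ and every graph, there are functions satisfying (A1) on which no span method has rate below $r$.*

*(ii) There is a problem satisfying (A1)–(A4), with all edge weights at most $a$, on which every rate $\rho$ of a span method obeys*
$$\rho\ge1-\frac{1000\,\hat q\varepsilon}{\sqrt\kappa}\ \text{ under edgewise loss},\qquad\rho\ge1-\frac{170\,q\varepsilon}{\sqrt\kappa}\ \text{ under synchronous loss}.$$

*Proof.* In this proof $z_j$ denotes a coordinate of $z\in\ell^2$. The *level* of an agent is the largest index of a nonzero coordinate among the vectors it holds, or zero if there is none.

*Part (i).* Let $c_j=r^j$ and $\bar L=(L+\mu)/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=1$ and support in $[-\tau,\tau]$. Give every agent the function
$$f(z)=\bar L\Big[\tfrac12\|z-c\|^2+\sum_{j\ge2}bc_j^2\sin\Big(\frac{z_j}{bc_j}\Big)\chi\Big(\frac{z_{j-1}}{c_{j-1}}\Big)\Big].$$
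On the support of the $j$th summand, $c_{j-1}\le|z_{j-1}-c_{j-1}|/(1-\tau)$. The two partial derivatives of that summand are bounded by $rc_{j-1}$ and $b\|\chi'\|_\infty c_{j-1}$. Hence
$$\|\nabla f(z)-\bar L(z-c)\|\le\bar L\,\frac{r+b\|\chi'\|_\infty}{1-\tau}\,\|z-c\|.$$
Choose $\tau>0$ and then $b>0$ so small that the fraction is at most $\rho_c$. Since $\bar L\rho_c=(L-\mu)/2$, (A1) holds with $x_{\rm opt}=c$.

If $j\ge2$ and $z_{j-1}=z_j=z_{j+1}=0$, then $\partial_jf(z)=0$. The largest level therefore grows by at most one per step. After $k$ steps, each agent's squared error is at least $r^{2k}\|c\|^2$.

*Part (ii): the graph.* Let $m=\lfloor1/(24\varepsilon)\rfloor$ and $\Delta=\lceil1/(2a)\rceil$. Note that $\Delta\le2/a$.

If $m=0$, take the complete graph on $2\Delta$ agents with weights $1/(2\Delta)$, so that $\mathcal L=I-\Pi$. Split the agents into halves $\mathcal A$ and $\mathcal B$.

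If $m\ge1$, take $K=3m$ groups of $\Delta$ agents, joined as follows.

- Each agent in group $g\ge2$ receives from all of group $g-1$, with weights $(K-g+1)/(2K\Delta)$.
- Each agent in group 1 receives from all agents in the other groups, with weights $1/(2K\Delta)$.

The weighted in- and out-degrees both equal $(K-g+1)/(2K)$ in group $g\ge2$, and $(K-1)/(2K)$ in group 1. So the graph is balanced and $\|S\|^2\le1/2$, which gives $\|\mathcal Ly\|^2\le\langle y,\mathcal Ly\rangle$.

Let $y\perp\mathbb 1$, and let $\bar y$ be its mean on group 1. Counting only the edges into group 1,
$$\langle y,\mathcal Ly\rangle=\tfrac12\|Dy\|^2\ge\frac{\|y-\bar y\mathbb 1\|^2}{4K}\ge\frac{\|y\|^2}{4K}.$$
Thus $\|I-\Pi-\mathcal L\|\le(1-1/(4K))^{1/2}\le1-1/(24m)\le\sigma$. Let $\mathcal A$ consist of the first $m$ groups and $\mathcal B$ of the last $m$.

In both cases, all weights are at most $a$ and each agent has at most $2\Delta$ out-neighbors. Also $|\mathcal A|=|\mathcal B|\ge n/3$, and the distance from $\mathcal A$ to $\mathcal B$ is $m+1>1/(24\varepsilon)$.

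*The functions.* With the convention $z_0=1$, set
$$f_i(z)=\frac\mu2\|z\|^2+\frac{L-\mu}4\sum_{j\in J_i}(z_j-z_{j+1})^2.$$
Here $J_i$ is the set of even $j\ge0$ for $i\in\mathcal A$, the set of odd $j\ge1$ for $i\in\mathcal B$, and empty otherwise. The Hessians lie between $\mu I$ and $LI$, so (A1) holds.

The minimizer has coordinates $e^{-\lambda j}$, where
$$\lambda^2\le2\cosh\lambda-2=\frac{2n}{|\mathcal A|(\kappa-1)}\le\frac{12}\kappa.$$
A gradient evaluation raises an agent's level by at most one. It can raise an even level only in $\mathcal A$, and an odd level only in $\mathcal B$.

*The speed of information.* Call a directed walk a *relay* if its edges deliver packets at strictly increasing times. Let $h_i$ be the length of the longest relay so far that ends at $i$. Let $d_i$ be the distance from $\mathcal A$ to $i$, capped at $m+1$. We claim that

- level $2l$ at agent $i$ implies $h_i\ge l(m+1)$;
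- level $2l+1$ at agent $i$ implies $h_i\ge l(m+1)+d_i$.

The claim holds initially. Gradient evaluations preserve it, because $d_i=0$ on $\mathcal A$ and $d_i=m+1$ on $\mathcal B$. A delivery from $j$ to $i$ preserves it, because it extends a relay by one edge and $d_i\le d_j+1$.

Let $H_k=\max_ih_i$ after $k$ steps. All levels are then at most $2H_k/(m+1)+1$. By Jensen's inequality,
$$\mathbb E\|x_i^k-x_{\rm opt}\|^2\ge\|x_{\rm opt}\|^2\exp\Big(-2\lambda-\frac{4\lambda\,\mathbb EH_k}{m+1}\Big).$$
Consequently, a bound $\mathbb EH_k\le sk+O(1)$ implies
$$\rho\ge1-\frac{2\lambda s}{m+1}\ge1-\frac{166.3\,s\varepsilon}{\sqrt\kappa}.\tag{13}$$

Under synchronous loss, $H_k$ is at most the number of successful steps, so we may take $s=q$.

Under edgewise loss, a union bound over walks and delivery times gives, for $h\ge6\Delta qk$,
$$\mathbb P(H_k\ge h)\le n(2\Delta)^h\binom khq^h\le n(e/3)^h.$$
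Since also $H_k\le k$, we may take $s=\min\{1,6\Delta q\}\le6\hat q$. Substituting these two values of $s$ into (13) completes the proof. ∎

Let $\rho^\star$ be the infimum of the rates that a span method can guarantee on all problems satisfying (A1)–(A5) with given $(\kappa,\sigma,q,a)$. Theorems 1 and 3 give the following.

**Corollary 1.** *For $\kappa\ge2$ and $1-\sigma\le a\le2$,*
$$\frac1{1-\rho^\star}=\Theta\Big(\kappa+\frac{\sqrt\kappa}{1-\sigma}\Big(1+\frac aq\Big)\Big),$$
*with absolute constants. Moreover, $\rho^\star=\rho_c$ if $\hat q\varepsilon\sqrt\kappa\ge640$, and $\rho^\star>\rho_c$ if $\hat q\varepsilon\sqrt\kappa\le1/1000$. The same statements hold for the subclass of problems with edgewise loss and weights at most $a$.*

*Remark 4.* These bounds address the suggestion of [1] at the level of optimal worst-case rates. By Theorem 1 with $a=2$ and by Theorem 3, synchronous loss is the worst correlation between edges, up to a constant.

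It can, however, be an arbitrarily poor proxy for edgewise loss. Take $\varepsilon=a=q=640/\sqrt\kappa$ and let $\kappa\to\infty$. On the problem of Theorem 3(ii), Algorithm 1 has time constant $(\kappa+1)/2$ under edgewise loss. With the same graph, functions, and delivery probability, every span method has time constant $\Omega(\kappa^{3/2})$ under synchronous loss.

### B. Certificates for SH-SVL

Finally, we show that tuning the certificates of [1] cannot produce (1), even without loss. Theorem 2 of [1] certifies a rate $\rho<1$ through two quadratic Lyapunov inequalities, one for the consensus direction and one for the disagreement directions. They use only the sector constraints on the gradient and on the Laplacian.

**Proposition 1.** *If $\kappa\ge19$ and $\sigma\ge0.9$, then every rate certified by [1, Theorem 2], for any parameters $(\alpha,\delta,\zeta,\eta)$, satisfies $1-\rho<30\varepsilon/(\kappa+1)$.*

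*Proof.* The consensus inequality with $u=\mu x$ gives $|1-\alpha\mu|\le\rho$. So $\alpha>0$ and $1-\rho\le\alpha\mu$.

The disagreement inequality is real symmetric, so it also holds on complex vectors. It therefore certifies stability of
$$v=\lambda(\delta w_1+\eta w_2),\quad x=w_1-v,\quad w_1^+=w_1-\alpha hx-\zeta v,\quad w_2^+=w_2+x$$
for all complex $h$ and $\lambda$ with $|h-\bar L|\le\rho_c\bar L$ and $|\lambda-1|\le\sigma$.

The eigenvalues of this system are $1+s_1$ and $1+s_2$, where $s_1,s_2$ solve
$$s^2+(\alpha h+\lambda c)s+\lambda\eta\zeta=0,\qquad c=\eta+\delta(\zeta-\alpha h).$$
Stability for real $h$ and $\lambda=1$ forces $\eta\zeta>0$. The trace has modulus below $2$ at both $\lambda=1\pm\sigma$, so $|c|<2/\sigma$. Stability also gives $\operatorname{Re}(1/s_1+1/s_2)<0$, which means $\operatorname{Re}(\alpha h/\lambda+c)>0$. Hence $\operatorname{Re}(\alpha h/\lambda)>-2/\sigma$.

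Let $z$ be a primitive cube root of unity. The values $h=\bar L(1+\rho_cz)$ and $1/\lambda=(1+\sigma z)/(1-\sigma^2)$ are admissible. Since $\rho_c,\sigma\ge0.9$,
$$\operatorname{Re}\frac h\lambda=\bar L\,\frac{1-(\rho_c+\sigma+\rho_c\sigma)/2}{1-\sigma^2}\le-\frac{0.305\,\bar L}{2\varepsilon}.$$
Thus $\alpha\bar L<15\varepsilon$, and $\alpha\mu=2\alpha\bar L/(\kappa+1)<30\varepsilon/(\kappa+1)$. ∎

## VII. Summary and Future Work

We gave a self-healing, single-vector method with an explicit rate under packet loss, and showed that this rate is optimal up to constants. For sufficiently ill-conditioned problems it equals the rate of centralized gradient descent. We also removed the feasibility hypothesis from the convergence guarantee for SH-SVL.

Three questions remain.

- The constants are not optimized, and the exact centralized rate is proved only for very large $\kappa$. We do not know the sharp threshold.
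- Theorem 1 needs the exact delivery probability, while Theorem 2 avoids this at the cost of a slower rate.
- When $a<\varepsilon$, applying Theorem 1 with $a=\varepsilon$ gives time constant $O(\kappa+\sqrt\kappa/\varepsilon+\sqrt\kappa/q)$. This matches Theorem 3 if $q\ge\min\{\varepsilon,\kappa^{-1/2}\}$. For smaller $q$ our bounds leave a gap.
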